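\documentclass[final,times,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\lN}{\underline{N}}
\newcommand{\uN}{\overline{N}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{frontmatter}

\title{Switching Margins for Model Predictive Controllers with Adaptive Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large the degree of suboptimality of a model predictive controller without terminal conditions must be if its horizon is to be changed freely. We assume that each of the horizons $\lN,\ldots,\uN$ satisfies the relaxed Lyapunov inequality with degree $\oa$ at every state. The \textit{switching margin} is the largest value of $1-\oa$ for which this alone gives a closed loop performance bound for all horizon sequences. For general nonlinear problems we show that it has exact order $1/\uN$. For unconstrained linear quadratic problems with positive definite weights and arbitrary dimension, the exact order is $1/(\ln\uN\,\ln\ln\uN)$. In particular, no fixed $\oa<1$ prevents horizon switching from destabilizing a linear plant. For the linear quadratic class we also prove weaker sufficient conditions for strategies which limit either prolongation or shortening to one step at a time.
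\end{abstract}

\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) replaces an infinite horizon optimal control problem by a sequence of finite horizon problems, and applies only the first control value of each solution. If neither terminal costs nor terminal constraints are used, the quality of the resulting feedback can be measured by a relaxed Lyapunov inequality, cf.\ \cite{GP2009,GR2008}. For a fixed horizon, this inequality with any degree of suboptimality $\oa>0$ bounds the closed loop cost by $1/\oa$ times the optimal cost.

Since long horizons are expensive, Pannek \cite{P2011} proposed to shorten and prolong the horizon at runtime and to accept a horizon once it reaches a prescribed degree $\oa$, see also \cite{JP2011}. Each horizon then comes with its own Lyapunov function. The closed loop estimate \cite[Theorem 7]{P2011} therefore relies on an additional hypothesis \cite[Assumption 6]{P2011}, which makes the value function of the longest horizon decrease along the closed loop.

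In this work we ask whether this hypothesis can be traded for a larger value of the design parameter $\oa$. To isolate the effect of switching, we suppose that all horizons between $\lN$ and $\uN$ have degree $\oa$ at all states. We then determine how small $1-\oa$ has to be for every horizon sequence to be safe. Up to constant factors, the answer is
\[
\frac{1}{\uN}\quad\text{for nonlinear problems},\qquad
\frac{1}{\ln\uN\,\ln\ln\uN}\quad\text{for linear quadratic problems},
\]
where the latter are unconstrained, have positive definite weights and may have any dimension. In both cases we give a guarantee and a matching counterexample. The linear quadratic guarantee depends only on $\oa$ and the width $\uN-\lN$, and for fixed width the loss due to switching is of second order in $1-\oa$.

Other guarantees for varying horizons use further information. The schemes in \cite{G2010,PW2014} monitor accumulated decrease conditions at runtime, and \cite{K2016} uses a terminal control Lyapunov function. Varying control horizons, which correspond to sawtooth sequences of optimization horizons, are treated in \cite{GPSW2010} by means of controllability constants of the plant. Our conditions contain no such constants and require no supervision of the switching. It is classical that switching between stabilizing controllers may destabilize \cite{L2003}, but we are not aware of a published margin for horizon switching in terms of $\oa$ and the horizons alone. Our proofs borrow from harmonic analysis: the maximal inequality of Rademacher and Menshov \cite{M1923,R1922}, the logarithmic growth of triangular truncation together with its Hilbert matrix example \cite{KP1970}, and the discontinuity of spectral factorization in the supremum norm \cite{A1985}.

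Section \ref{S:setup} fixes the setting and defines the switching margin. Nonlinear problems are treated in Section \ref{S:nonlinear}. In Section \ref{S:LQ} we prove the linear quadratic guarantees, first for rate limited and then for arbitrary strategies. Section \ref{S:example} contains the matching example, and Section \ref{S:conclusion} lists the questions which remain open.

\section{Setup and Preliminaries}\label{S:setup}

We study systems $x(n+1)=f(x(n),u(n))$ with $f:\X\times\U\to\X$ and stage cost $l:\X\times\U\to\R_0^+$. For $N\in\N\cup\{\infty\}$, let $V_N(x_0)$ be the infimum of $\sum_{n<N}l(x(n),u(n))$ over all solutions starting in $x_0$, and let $V_0=0$. Clearly $V_N\le V_{N+1}\le V_\infty$. For finite $N$ we assume that minimizers exist and fix a feedback $\mu_N$ with
\[
V_N(x)=l(x,\mu_N(x))+V_{N-1}(f(x,\mu_N(x))).
\]
We call the problem \textit{linear quadratic} if $\X$ and $\U$ are Euclidean spaces, $f(x,u)=Ax+Bu$, and $l(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

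\begin{assumption}\label{A:band}
Let $\oa=1-\eps\in(0,1)$ and $1\le\lN<\uN$. For all $N\in\{\lN,\ldots,\uN\}$ and all $x\in\X$ we have
\begin{equation}\label{E:RLI}
V_N(x)\ge V_N(f(x,\mu_N(x)))+\oa\,l(x,\mu_N(x)).
\end{equation}
\end{assumption}

We refer to $\{\lN,\ldots,\uN\}$ as the \textit{band} and to $d:=\uN-\lN$ as its width. In the terminology of \cite{P2011}, each horizon in the band has global suboptimality degree at least $\oa$. For linear quadratic problems this is one matrix inequality per horizon. Summing \eqref{E:RLI} along the closed loop of $\mu_N$ gives the known estimate \cite[Proposition 3]{GP2009}
\begin{equation}\label{E:known}
\oa V_\infty\le V_N\le V_\infty,\qquad \lN\le N\le\uN.
\end{equation}

A sequence $(N_n)_{n\in\N_0}$ in the band defines a closed loop via $u(n)=\mu_{N_n}(x(n))$, and we abbreviate $l_n:=l(x(n),u(n))$. As all sequences are admitted, state dependent adaptation rules are included.

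\begin{definition}
The band is \textit{safe} with closed loop degree $\alpha_C>0$ if
\begin{equation}\label{E:safe}
\alpha_C\sum_{n=0}^\infty l_n\le V_\infty(x_0)
\end{equation}
holds for all $x_0$ and all horizon sequences in the band. The \textit{switching margin} $\eps_{\rm NL}(\uN)$ is the supremum of all $\eps$ for which Assumption \ref{A:band} implies safety, for every problem and every $\lN<\uN$. Admitting only linear quadratic problems defines $\eps_{\rm LQ}(\uN)$.
\end{definition}

For linear quadratic problems, safety implies exponential stability, uniformly in the horizon sequence. Indeed, \eqref{E:safe} applied at time $n$ bounds $\sum_{k\ge n}l_k$ by a fixed multiple of $l_n$, so these tails decay geometrically.

The following consequence of Assumption \ref{A:band} will be responsible for the iterated logarithm.

\begin{lemma}\label{L:incr}
Under Assumption \ref{A:band} we have $V_{\lN+m}-V_{\lN+m-1}\le\frac{\eps}{m}V_\infty$ for $m=1,\ldots,d$.
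\end{lemma}
\begin{proof}
For $N$ in the band, \eqref{E:RLI} gives $V_{N+1}(x)-V_N(x)\le\eps\, l(x,\mu_N(x))$. Now let $N=\lN+m-1$, $z_0=x$ and $z_{k+1}=f(z_k,\mu_{N-k}(z_k))$, with stage costs $c_k$. Using the first $k$ of these steps for the horizon $N+1$ as well, we obtain
\[
V_{N+1}(x)-V_N(x)\le V_{N-k+1}(z_k)-V_{N-k}(z_k)\le\eps c_k,\qquad k=0,\ldots,m-1.
\]
Since $\sum_{k<m}c_k\le V_\infty(x)$, summation over $k$ proves the claim.
\end{proof}

\section{Adapting the Horizon of Nonlinear Problems}\label{S:nonlinear}

Our first guarantee rests on the observation that the future closed loop is a candidate in the present optimal control problem.

\begin{theorem}\label{T:NL}
If Assumption \ref{A:band} holds and $\oa^{\uN}>1/2$, then the band is safe with $\alpha_C=2-\oa^{-\uN}$.
\end{theorem}
\begin{proof}
By \eqref{E:RLI} and \eqref{E:known} we have $\oa\,(l_n+V_\infty(x(n+1)))\le V_{N_n}(x(n))\le V_\infty(x(n))$ for all $n$. Let $\Sigma=l_n+\cdots+l_{n+\uN-1}$. Backward induction over $\uN$ steps yields
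\[
\oa^{\uN}\big(\Sigma+V_\infty(x(n+\uN))\big)\le V_{N_n}(x(n))\le\min\{\Sigma,V_\infty(x(n))\}.
\]
Hence $\Sigma+V_\infty(x(n+\uN))\le V_\infty(x(n))+(\oa^{-\uN}-1)\Sigma$. It remains to sum over $n=0,\uN,2\uN,\ldots$
\end{proof}

The order of this condition cannot be improved, even if only two neighboring horizons are used.

\begin{theorem}\label{T:NLmargin}
For $\uN\ge7$ we have $1-2^{-1/\uN}\le\eps_{\rm NL}(\uN)\le2/(\uN-4)$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{T:NL}. For the upper bound let $N=\lN=\uN-1$ and $\eps=2/(N-3)$. Consider a finite system with an absorbing target of zero cost and two states $a,b$, between which one can move in either direction at cost $1$. From $b$ one can instead exit to the target at cost $N-1+\eps/2$. From $a$ one can instead enter a path without branches which reaches the target in $N+1$ steps with costs
\[
N-3,\quad\underbrace{\tfrac1{N-2},\ \ldots,\ \tfrac1{N-2}}_{N-2\text{ times}},\quad\eps,\quad2.
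\]
We have $V_{N-3}(a)=N-3$ and hence $V_{N-2}(b)=V_{N-1}(a)=N-2$. Dynamic programming gives the following values and unique optimal moves:
\[
\begin{array}{c|ccc}
&M=N&M=N+1&M\ge N+2\\\hline
V_M(a)&N-2+\eps\ \text{(path)}&N\ \text{(to $b$)}&N+\eps/2\ \text{(to $b$)}\\
V_M(b)&N-1\ \text{(to $a$)}&N-1+\eps/2\ \text{(exit)}&N-1+\eps/2\ \text{(exit)}
\end{array}
\]
For the horizon $M$, inequality \eqref{E:RLI} reads $V_M(x^+)-V_{M-1}(x^+)\le\eps\,l(x,\mu_M(x))$, where $x^+$ is the successor of $x$. For $M\ge N$ the left hand side is nonzero only if $(M,x)$ is $(N,a)$, $(N,b)$ or $(N+1,a)$. It then equals $2=\eps(N-3)$, $\eps$ and $\eps/2$, respectively, so Assumption \ref{A:band} holds. Using the horizon $N+1$ in $a$ and $N$ in $b$, however, the closed loop cycles forever.
\end{proof}

\section{Adapting the Horizon of Linear Quadratic Problems}\label{S:LQ}

Throughout this section the problem is linear quadratic and Assumption \ref{A:band} holds. We write $M[y]:=y^\top My$ and $V_N(x)=P_N[x]$, and we set
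\[
\kappa:=1+\lceil\log_2d\rceil,\qquad\lambda:=1+\lceil\log_2(1+\log_2d)\rceil .
\]
By \eqref{E:known}, $V_\infty$ is finite. Let $u=Kx$ be the infinite horizon optimal feedback and parametrize controls by $w=u-Kx$. We choose state and input coordinates with $P_\infty=\Id$ and $R+B^\top P_\infty B=\Id$. Then $R\preceq\Id$, and the Riccati equation becomes
\begin{equation}\label{E:lossless}
l(x,u)+|Ax+Bu|^2=|x|^2+|w|^2 .
\end{equation}
Define $H_m:=\Id-P_{\lN+m}$, $D_m:=P_{\lN+m}-P_{\lN}=H_0-H_m$ and $\Delta_m:=D_m-D_{m-1}$. From \eqref{E:known} and Lemma \ref{L:incr} we get
\begin{equation}\label{E:bounds}
0\preceq H_m,D_m\preceq\eps\,\Id\quad(m\ge0),\qquad0\preceq\Delta_m\preceq\tfrac{\eps}{m}\Id\quad(1\le m\le d).
\end{equation}

Consider an interval $I=[c,b)$ of integers and stack the inputs $w(t)$, $t\in I$, into a vector $w$. By \eqref{E:lossless}, two solutions with the same initial state and inputs $w,w'$ differ by at most $|w-w'|$ in each state, and so do the square roots of their costs on $I$. In particular, the matrix $\Gamma$ which maps $w$ to $x(b)$ for $x(c)=0$ has norm at most one. Moreover,
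\begin{equation}\label{E:cost}
\sum_{t\in I}l(x(t),u(t))+V_{\lN+m}(x(b))=|x(c)|^2+|w|^2-H_m[x(b)].
\end{equation}
Let $\Pi_t$ be the projection onto the inputs at times $t,\ldots,b-1$. We call $w$ \textit{$m$-optimal from $t$} if these inputs minimize \eqref{E:cost} for the given earlier ones. As \eqref{E:cost} is strictly convex in $w$, this is equivalent to
\begin{equation}\label{E:opt}
\Pi_t\big(w-\Gamma^\top H_m\,x(b)\big)=0,
\end{equation}
and it implies $u(t)=\mu_{\lN+m+b-t}(x(t))$.

Given any solution $(x,u)$, the \textit{plan} of $I$ is the solution on $I$ which starts in $x(c)$ and is $0$-optimal from $c$. We denote the distance between its input vector and $w$ by $\rho_I$. The \textit{excess}
\[
\cX(I):=\sum_{t\in I}l(x(t),u(t))+V_{\lN}(x(b))-V_{\lN}(x(c))
\]
is additive over adjacent intervals. Expanding \eqref{E:cost} with $m=0$ around its minimum $V_{\lN+|I|}(x(c))$ shows
\begin{equation}\label{E:excess}
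\oa\,\rho_I^2\le\cX(I)-D_{|I|}[x(c)]\le\rho_I^2 .
\end{equation}

To prove \eqref{E:safe}, we follow the closed loop up to a time $T$ and continue with $u=Kx$. This \textit{truncated closed loop} has the finite cost $\cE=\sum_{n<T}l_n+V_\infty(x(T))$. If
\begin{equation}\label{E:goal}
\cX([0,T))\le\eps'\cE
\end{equation}
holds for some $\eps'\le\oa$ and arbitrarily large $T$, then \eqref{E:known} yields \eqref{E:safe} with $\alpha_C=1-\eps'$. We will verify \eqref{E:goal} by means of three lemmas.

\begin{lemma}\label{L:step}
For $\lN\le N<\uN$ we have $V_{N+1}(x)-V_N(x)\le\frac{\eps}{\oa}\,l(x,\mu_{N+1}(x))$.
\end{lemma}
\begin{proof}
Let $a^2=l(x,\mu_{N+1}(x))$ and $r^2=R[\mu_N(x)-\mu_{N+1}(x)]$ with $a,r\ge0$. Strong convexity in $u$ and \eqref{E:RLI} give
\[
V_{N+1}(x)+r^2\le l(x,\mu_N(x))+V_N(f(x,\mu_N(x)))\le V_N(x)+\eps(a+r)^2 .
\]
The maximum of $\eps(a+r)^2-r^2$ over $r$ is $\eps a^2/\oa$.
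\end{proof}

\begin{lemma}\label{L:partition}
Let $\eps\le1/4$ and let $(x,u)$ be a solution on $\N_0$ with finite cost $\cE$. Every partition of $\N_0$ into finite intervals $I=[c_I,b_I)$ satisfies
\[
\sum_I\rho_I^2\le\tfrac43\,\cE\qquad\text{and}\qquad\sum_ID_{|I|}[x(c_I)]\le7\eps\,\cE .
\]
\end{lemma}
\begin{proof}
Since $x(n)\to0$, we have $\sum_I\cX(I)\le\cE$, and the first bound follows from \eqref{E:excess}. Next, run the feedback $\mu_{\lN}$ on $I$ starting in $x(c_I)$, and let $\rho'$ be the distance of its input vector from that of the plan. If $a_I^2$ is the cost of $(x,u)$ on $I$, this run costs at most $(a_I+\rho_I+\rho')^2$. By \eqref{E:RLI} its excess is at most $\eps$ times its cost. Applying \eqref{E:excess} to it, we get
\[
D_{|I|}[x(c_I)]+\oa\rho'^2\le3\eps\,(a_I^2+\rho_I^2+\rho'^2).
\]
As $3\eps\le\oa$, we may drop the terms $\rho'^2$ and sum over $I$.
\end{proof}

The third lemma is a Rademacher--Menshov inequality. The classical argument loses a factor of order $\ln d$, which the decay of $\Delta_m$ reduces to $\lambda$.

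\begin{lemma}\label{L:RM}
Let $Z_t$ be finitely many matrices with $\sum_t|Z_ty|^2\le|y|^2$ for all $y$, and let $k\le d$. For all vectors $\zeta_1,\ldots,\zeta_k$ we have
\[
\sum_t\max_{m\le k}\Big|Z_t\sum_{i=1}^m\Delta_i^{1/2}\zeta_i\Big|^2\le\eps\lambda^2\sum_{i=1}^k|\zeta_i|^2 .
\]
In particular, $\sum_t\max_{m\le k}|Z_tD_my|^2\le\eps\lambda^2D_k[y]$.
\end{lemma}
\begin{proof}
Assume $\sum_i|\zeta_i|^2=1$ and put $s(G)=\sum_{i\in G}\Delta_i^{1/2}\zeta_i$. Since $\sum_{i\in G}\Delta_i\preceq\eps\,\Id$, we have $|s(G)|^2\le\eps\sum_{i\in G}|\zeta_i|^2$. Hence
\begin{equation}\label{E:disjoint}
\sum_t\sum_G|Z_ts(G)|^2\le\eps
\end{equation}
whenever $G$ runs through disjoint sets. Let $G_g=[2^g,2^{g+1})\cap[1,k]$, so that $0\le g<2^{\lambda-1}$. For $m\in G_g$, the set $[1,m]$ consists of the groups $G_0,\ldots,G_{g-1}$ and a part of $G_g$.

By the binary expansion of $g$, the set $\{0,\ldots,g-1\}$ is a disjoint union of dyadic intervals, at most one for each of $\lambda-1$ lengths. For each length, \eqref{E:disjoint} bounds the sum over $t$ of the maximal squared contribution by $\eps$. For the part of $G_g$, the Cauchy--Schwarz inequality and \eqref{E:bounds} give the bound
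\[
\sum_t\sum_g2^g\sum_{i\in G_g}|Z_t\Delta_i^{1/2}\zeta_i|^2\le\eps .
\]
The triangle inequality over these $\lambda$ contributions proves the first claim. For the second one take $\zeta_i=\Delta_i^{1/2}y$.
\end{proof}

\subsection{Rate Limited Adaptation Strategies}

If the horizon grows by at most one per time step, the width of the band plays no role.

\begin{proposition}\label{P:up}
If $\oa^2>\eps$, then \eqref{E:safe} holds with $\alpha_C=\oa-\eps/\oa$ for all sequences in the band with $N_{n+1}\le N_n+1$.
\end{proposition}
\begin{proof}
The numbers $W_n=V_{N_n}(x(n))-(\eps/\oa)\,l_n$ are nonnegative. Lemma \ref{L:step}, monotonicity of $V_N$ in $N$ and \eqref{E:RLI} give $W_{n+1}\le V_{N_n}(x(n+1))\le W_n-\alpha_Cl_n$.
\end{proof}

The shortening strategy of \cite[Theorem 9]{P2011} leads to the opposite restriction: the horizon drops by at most one per step, but it may jump upwards.

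\begin{theorem}\label{T:down}
If $\eps\lambda^2\le1/16$, then \eqref{E:safe} holds with $\alpha_C=1-15\eps$ for all sequences in the band with $N_{n+1}\ge N_n-1$.
\end{theorem}
\begin{proof}
The times $e_t:=t+N_t-\lN$ are nondecreasing. Partition $\N_0$ by $c_0=0$ and $c_{i+1}=\max\{e_{c_i},c_i+1\}$, and truncate the closed loop at a partition point $T$. Let $I=[c,b)\subset[0,T)$ belong to the partition and let $I^+$ be its successor. We claim that
\begin{equation}\label{E:claim}
\cX(I)\le\eps\,l_c+D_{|I|}[x(c)]+D_{|I^+|}[x(b)].
\end{equation}
By Lemma \ref{L:partition}, this gives \eqref{E:goal} with $\eps'=15\eps$.

If $e_c=c$, then $I=\{c\}$ and $N_c=\lN$, so \eqref{E:claim} follows from \eqref{E:RLI}. Otherwise $b=e_c$, and on $I$ the nondecreasing numbers $m_t:=e_t-b$ run from $0$ to some $k\le\min\{d,|I^+|\}$. By \eqref{E:excess} it suffices to show $\rho_I^2\le D_k[x(b)]$.

For $0\le m\le k$ let $t(m)$ be the first time in $I$ with $m_t\ge m$. Let $w^m$ agree with the closed loop before $t(m)$ and be $m$-optimal from $t(m)$, and let $\xi^m$ be its final state. Then $w^0$ is the plan and $w^k$ is the closed loop input. Moreover, $w^{m-1}$ agrees with the closed loop before $t(m)$ and is $(m-1)$-optimal from $t(m)$. Subtracting the two conditions \eqref{E:opt} yields
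\[
w^{m-1}-w^m=U_m\zeta_m,\qquad U_m:=S_m\Gamma^\top\Delta_m^{1/2},\qquad\zeta_m:=\Delta_m^{1/2}\xi^{m-1},
\]
where $S_m:=\Pi(\Id-\Pi\Gamma^\top H_m\Gamma\Pi)^{-1}\Pi$ with $\Pi=\Pi_{t(m)}$.

The value $S_m[g]$ is the maximum of $2g^\top v-|v|^2+H_m[\Gamma v]$ over the range of $\Pi_{t(m)}$. Thus $2\,\Id\succeq S_1\succeq\cdots\succeq S_k\succeq S_{k+1}:=0$. With $G_m=S_m-S_{m+1}$, summation by parts and Lemma \ref{L:RM} give for arbitrary vectors $z_m$
\begin{equation}\label{E:row}
\Big|\sum_mU_mz_m\Big|^2\le2\sum_m\Big|G_m^{1/2}\Gamma^\top\sum_{i\le m}\Delta_i^{1/2}z_i\Big|^2\le4\eps\lambda^2\sum_m|z_m|^2 .
\end{equation}
Since $\xi^{m-1}=x(b)+\Gamma\sum_{i\ge m}U_i\zeta_i$, we have $\zeta=(\Delta_m^{1/2}x(b))_m+\mathcal T\zeta$, where $\mathcal T$ has the blocks $\Delta_m^{1/2}\Gamma U_i$ for $m\le i$ and zero blocks otherwise. Its transpose is given by $(\mathcal T^\top z)_i=U_i^\top\Gamma^\top\sum_{m\le i}\Delta_m^{1/2}z_m$. Hence \eqref{E:row} and Lemma \ref{L:RM} show $\|\mathcal T\|\le2\eps\lambda^2\le1/2$, and so $|\zeta|^2\le4D_k[x(b)]$. Using \eqref{E:row} once more, we obtain $\rho_I^2\le16\eps\lambda^2D_k[x(b)]\le D_k[x(b)]$.
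\end{proof}

\subsection{Arbitrary Adaptation Strategies}

We now allow jumps in both directions and set $\theta:=\eps\kappa\lambda$. The next lemma measures how much an optimal solution on an interval disagrees with a family of feedbacks whose horizons all reach at least $\lN$ steps beyond that interval.

\begin{lemma}\label{L:window}
Let $\theta\le1/4$, let $I=[c,b)$ with $|I|\le2^{\kappa-1}$, and let $m_t\in\{0,\ldots,d\}$ for $t\in I$. Then there are matrices $Z_t$ with $\sum_{t\in I}|Z_ty|^2\le4|y|^2$ such that, for every $m\ge0$, every solution $(\xi,v)$ on $I$ which is $m$-optimal from $c$ satisfies
\begin{equation}\label{E:window}
v(t)-\mu_{\lN+m_t+b-t}(\xi(t))=Z_t\,(D_{m_t}-D_m)\,\xi(b),\qquad t\in I.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{E:opt}, the input vector of the solution is $w=\Gamma^\top H_m\xi(b)$. Let $h=\Pi_th$ be the correction which makes $w+h$ $m_t$-optimal from $t$. Then the left hand side of \eqref{E:window} equals $-h(t)$, and \eqref{E:opt} gives
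\[
(\Id-\Pi_t\Gamma^\top H_{m_t}\Gamma\Pi_t)\,h=-\Pi_t\Gamma^\top(D_{m_t}-D_m)\xi(b).
\]
Let $Y_t$ be block row $t$ of the inverse of the matrix on the left. This matrix commutes with $\Pi_t$, so $Y_t\Pi_t=Y_t$, and \eqref{E:window} holds with $Z_t=Y_t\Gamma^\top$.

It remains to bound the matrix $Y$ with block rows $Y_t$. By construction, $Y-\Id$ is the upper block triangular part of the matrix $\widetilde Y$ with block rows $Z_t(H_0-D_{m_t})\Gamma$. Lemma \ref{L:RM} yields $\|\widetilde Y\|\le\eps(1+\lambda)\|Y\|$. Repeated bisection of $I$ splits the triangular part into the block diagonal and at most $\kappa-1$ further matrices. Each of these is a direct sum of submatrices of $\widetilde Y$ and has norm at most $\|\widetilde Y\|$. Thus $\|Y\|\le1+2\theta\|Y\|$, which gives $\|Y\|\le2$.
\end{proof}

To apply this lemma, we attach a chain of dyadic intervals to each time instant and stop the chain at the scale of the current horizon.

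\begin{theorem}\label{T:main}
Consider a linear quadratic problem satisfying Assumption \ref{A:band} with $\theta=\eps\kappa\lambda\le1/25$. Then the band is safe with
\[
\alpha_C=\oa-270\,\theta^2>1/2 .
\]
\end{theorem}
\begin{proof}
Consider the closed loop truncated at $T$. Call $t<T$ active if $N_t>\lN$. Put $r(t)=\mu_{\lN+1}(x(t))-u(t)$ for active $t$ and $r(t)=0$ otherwise. We first prove
\begin{equation}\label{E:maximal}
\Big(\sum_t|r(t)|^2\Big)^{1/2}\le15\,\theta\sqrt{\cE}.
\end{equation}

For $0\le j<\kappa$, the intervals of level $j$ are $[i2^j,(i+1)2^j)$, $i\in\N_0$. Fix an active $t$ and put $e_t=t+N_t-\lN\in[t+1,t+d]$. Let $b_j$ be the right endpoint of the interval of level $j$ containing $t$, and let $(\xi^j,v^j)$ be the plan of this interval. Let $j(t)$ be the largest level with $b_j\le e_t$. Since $b_{j+1}\le b_j+2^j$ and $d\le2^{\kappa-1}$, we have
\begin{equation}\label{E:stop}
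e_t-b_{j(t)}<2^{j(t)}.
\end{equation}
Define $r_j(t)=v^j(t)-\mu_{N_t}(\xi^j(t))$. Then $r(t)=r_0(t)=\sum_{j=0}^{j(t)}s_j(t)$, where $s_j(t)=r_j(t)-r_{j+1}(t)$ for $j<j(t)$ and $s_j(t)=r_j(t)$ for $j=j(t)$. In all other cases we put $s_j(t)=0$.

Now fix an interval $I=[c,b)$ of level $j$. We apply Lemma \ref{L:window} with $m_t=e_t-b$ for the active $t\in I$ with $j(t)\ge j$, and with $m_t=0$ otherwise. The plan of $I$ ends in $x(b)+y$ with $|y|\le\rho_I$. If $j<\kappa-1$, let $\hat I\supset I$ be the interval of level $j+1$. By the principle of optimality, the restriction of its plan to $I$ is $\hat m$-optimal from $c$ for some $\hat m\in\{0,2^j\}$. This restriction ends in $x(b)+\hat y$ with $|\hat y|\le\rho_{\hat I}$. Hence \eqref{E:window} gives
\[
s_j(t)=\begin{cases}
Z_tD_{m_t}x(b)+Z_tD_{m_t}y,&j=j(t),\\
Z_tD_{\hat m}x(b)+Z_tD_{m_t}y-Z_t(D_{m_t}-D_{\hat m})\hat y,&j<j(t).
\end{cases}
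\]
By \eqref{E:stop} and $2^{\kappa-2}<d$, the state $x(b)$ is multiplied only by matrices $D_m$ with $m\le\min\{2^j,d\}$. Lemma \ref{L:RM} therefore yields
\[
\Big(\sum_{t\in I}|s_j(t)|^2\Big)^{1/2}\le2\sqrt\eps\,\lambda\Big(D_{2^j}[x(b)]^{1/2}+\sqrt\eps\,\rho_I+2\sqrt\eps\,\rho_{\hat I}\Big),
\]
where the last term is absent on the top level. The point $b$ starts the next interval of level $j$, and each $\hat I$ occurs twice. Thus Lemma \ref{L:partition} gives
\[
\Big(\sum_t|s_j(t)|^2\Big)^{1/2}\le2\eps\lambda\Big(\sqrt7+\sqrt{4/3}+2\sqrt{8/3}\Big)\sqrt\cE\le15\,\eps\lambda\sqrt\cE .
\]
Summing over the $\kappa$ levels proves \eqref{E:maximal}.

For every $t<T$ we have
\[
\cX(\{t\})\le\tfrac{\eps}{\oa}\big(\sqrt{l_t}+|r(t)|\big)^2+|r(t)|^2 .
\]
For active $t$ this follows from \eqref{E:excess}, Lemma \ref{L:step} and $R\preceq\Id$, and otherwise from \eqref{E:RLI}. Using \eqref{E:maximal} and $\eps\le\theta\le1/25$, we conclude
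\[
\cX([0,T))\le\Big(\tfrac{\eps}{\oa}(1+15\theta)^2+225\,\theta^2\Big)\cE\le(\eps+270\,\theta^2)\,\cE .
\]
This is \eqref{E:goal} with $\eps'=\eps+270\,\theta^2<1/2$.
\end{proof}

Note that neither the dimension, the weights nor the shortest horizon $\lN$ enter Theorem \ref{T:main}. We have not tried to optimize the constants.

\section{A Destabilizing Example}\label{S:example}

We now show that both logarithmic factors in Theorem \ref{T:main} are needed. We first construct $J$ nearly equal stage costs whose infinite horizon optimal feedbacks destabilize a plant when they are used in turn. Afterwards we delay parts of these costs, so that each of them is seen by one particular horizon.

In this section $J$ is a large integer, $\sigma:=1/(J\ln J)$, and $C$ denotes absolute constants. A quantity is called \textit{moderate} if it is at most $e^{CJ}$. We use complex systems and Hermitian forms, which are real systems and quadratic forms of twice the dimension.

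The first lemma provides an orthogonal matrix which becomes singular after a small phase rotation of its lower triangle.

\begin{lemma}\label{L:matrix}
There exist a real orthogonal $J\times J$ matrix $\Omega$, a vector $\bar v\in\C^J\setminus\{0\}$ and $0<\delta\le C/\ln J$ with
\begin{equation}\label{E:singular}
e^{-\ii\delta}\sum_{j\le k}\Omega_{kj}\bar v_j+\sum_{j>k}\Omega_{kj}\bar v_j=0,\qquad k=1,\ldots,J.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega_{kj}=a_{k-j}$, where $a_m=1/(J\cos\pi y_m)$ and $y_m=(m+\frac12)/J-\frac12$. Put $g(\varphi)=\sum_{m=0}^{J-1}a_m\cos(\varphi y_m)$. For $\varphi\in\R$ let $\bar v_j=e^{-\ii\varphi j/J}$ and $\omega=-e^{-\ii\varphi}$. The relations $a_{m+J}=-a_m$ and $y_{J-1-m}=-y_m$ give
\begin{equation}\label{E:circ}
\omega\sum_{j\le k}\Omega_{kj}\bar v_j+\sum_{j>k}\Omega_{kj}\bar v_j
=\omega\,\bar v_k\sum_{m=0}^{J-1}a_me^{\ii\varphi m/J}
=\omega\,e^{\ii\varphi\frac{J-1}{2J}}g(\varphi)\,\bar v_k .
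\end{equation}
We have $g(\pi)=1$, and $g((2s+1)\pi)+g((2s-1)\pi)=\frac2J\sum_m\cos(2s\pi y_m)=0$ for $s=1,\ldots,J-1$. The values $\varphi=\pi,3\pi,\ldots,(2J-1)\pi$ thus provide an orthogonal basis of eigenvectors of $\Omega$ with eigenvalues of modulus one. Hence $\Omega$ is orthogonal.

For $0<\delta\le\pi$ we have
\[
g(\pi+\delta)=\frac1J\sum_{m=0}^{J-1}\big(\cos(\delta y_m)-\tan(\pi y_m)\sin(\delta y_m)\big)
\le1-\frac{\delta}{8\pi}\sum_{0\le m\le\frac J4-\frac12}\frac1{m+\frac12}.
\]
Here we used that all products $\tan(\pi y_m)\sin(\delta y_m)$ are nonnegative, and that the retained indices satisfy $\tan(\pi|y_m|)\ge J/(4m+2)$ and $\sin(\delta|y_m|)\ge\delta/(2\pi)$. So $g(\pi+\delta)=0$ for some $0<\delta\le C/\ln J$, and \eqref{E:circ} with $\varphi=\pi+\delta$ is \eqref{E:singular}.
\end{proof}

This rotation can be produced by a polynomial of nearly constant modulus.

\begin{lemma}\label{L:poly}
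There exist a polynomial $F$ of degree at most $\nu$ and a point $z_*$ with $0<|z_*|<1$ such that $\nu$ and $1/(1-|z_*|)$ are moderate and
\[
F(0)=1,\qquad F(z_*)=e^{-\ii\delta},\qquad e^{-\sigma/J}\le|F(z)|^2\le e^{\sigma}\quad\text{for }|z|\le1 .
\]
\end{lemma}
\begin{proof}
The map $\psi(z)=(1-e^{\ii\pi/J}z)/(1-e^{-\ii\pi/J}z)$ sends the open unit disc onto the half plane $\pi/J-\pi<\arg\psi<\pi/J$. Hence $G=\psi^{\ii\sigma/(4\pi)}$ is analytic in the disc with $G(0)=1$ and $e^{-\sigma/(4J)}\le|G|\le e^{\sigma/4}$.

Let $s=e^{-4\pi\delta/\sigma}\ge e^{-CJ}$ and $z_0=(1-s)/(e^{\ii\pi/J}-se^{-\ii\pi/J})$. Then $\psi(z_0)=s$, so $G(z_0)=e^{-\ii\delta}$, and
\[
|z_0|^{-2}=1+\frac{4s\sin^2(\pi/J)}{(1-s)^2}\ge1+\frac{16s}{J^2}.
\]
Put $r=|z_0|^{1/2}$ and $z_*=z_0/r$. Then $|z_*|=r$ and $1/(1-r)$ is moderate. The $m$th Taylor coefficient of $G(rz)$ has modulus at most $2r^m$. Let $F$ be its Taylor polynomial of degree $\nu\ge1$, plus the multiple of $z$ which restores the value at $z_*$. Then $|F(z)-G(rz)|\le4r^{\nu+1}/(1-r)$ for $|z|\le1$. For a moderate $\nu$ this is at most $\sigma/(8J)$, which gives the bounds on $|F|$.
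\end{proof}

We now use $F$ as a spectral factor of the cost.

\begin{lemma}\label{L:base}
There exist a system $x^+=Ax+Bu$ and Hermitian forms $l^0,\ldots,l^J$ in $p=(x,u)$ with $|Ax+Bu|\le|p|$ and
\[
\eta|p|^2\le l^0\le l^1\le\cdots\le l^J\le(1+5\sigma)\,l^0
\]
such that the following holds. If $W_k$ and $K_k$ denote the infinite horizon value function and optimal gain for $l^k$, then $W_J(x)\le\gamma\eta|x|^2/8$ for some $\gamma>1$, and $(A+BK_J)\cdots(A+BK_1)$ has the eigenvalue $1/z_*$. The dimension, $\gamma$ and $1/\eta$ are moderate.
\end{lemma}
\begin{proof}
We start with a $J$-periodic problem with scalar input. Its state stores the previous $q-1$ inputs, where $q=(\nu+1)J$, so that $p$ consists of the last $q$ inputs. Group the inputs into blocks $U(t)=(u(tJ),\ldots,u(tJ+J-1))^\top$ and put $v(t)=\Omega^\top U(t)$. Polynomials act on the sequences $v_j$, with $z$ being the delay by one block.

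By the Fej\'er--Riesz theorem there are polynomials $h_\pm$ of degree at most $\nu$ with
\[
|h_+|^2+|h_-|^2=1,\qquad e^{\sigma}|h_+|^2+e^{-\sigma/J}|h_-|^2=|F|^2
\]
on the unit circle. The cost $l^k$ charges $\eta|p|^2$ with $\eta=1/(2q)$ in every step. In the last step of block $t$ it additionally charges
\[
\sum_{j=1}^J\sum_\pm\big(c_{kj}^\pm-\tfrac12\big)\,|(h_\pm v_j)(t)|^2,\qquad
(c^+_{kj},c^-_{kj})=e^{k\sigma/J}\cdot\begin{cases}(e^\sigma,e^{-\sigma/J}),&j\le k,\\(1,1),&j>k.\end{cases}
\]
The coefficients $c^\pm_{kj}$ are nondecreasing in $k$ and lie in $[1,e^{2\sigma}]$, which gives the stated ordering. Since $l^J\le C|p|^2$ and the zero input clears the state within $q$ steps, $\gamma$ can be chosen moderate.

Inputs of finite cost are square summable. Extend the stored past by zeros. By Parseval's identity, the infinite horizon cost for $l^k$ equals
\[
e^{k\sigma/J}\sum_t\Big(\sum_{j\le k}|(Fv_j)(t)|^2+\sum_{j>k}|v_j(t)|^2\Big)
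\]
up to terms which depend only on the past. Consider the $k$th step of block $t$. As $F$ has no zeros in the closed unit disc, the terms of all later blocks can be annihilated by a square summable input. Since $F(0)=1$, the term of block $t$ is $|v(t)+\beta|^2=|U(t)+\Omega\beta|^2$, where $\beta$ depends on earlier blocks only. The optimal control thus annihilates the $k$th component of $U(t)+\Omega\beta$, that is,
\[
\sum_{j\le k}\Omega_{kj}(Fv_j)(t)+\sum_{j>k}\Omega_{kj}v_j(t)=0 .
\]
By \eqref{E:singular} and $F(z_*)=e^{-\ii\delta}$, the sequence $v(t)=z_*^{-t}\bar v$ satisfies these equations for all $k$ and $t$. This solution is multiplied by $1/z_*$ in each period.

To obtain a time invariant problem, take $J$ such registers, each with its own input. In every step, the updated content of register $j$ moves to register $j+1$ modulo $J$, and register $j$ is charged the cost of the $j$th step of a block. This problem decouples into $J$ time shifted copies of the periodic one. Placing the above solution in register $1$ and zero in the others gives the required eigenvector.
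\end{proof}

It remains to realize these costs by horizons while keeping \eqref{E:RLI} valid for all intermediate horizons. To this end we spread the $k$th cost increment over a number of steps proportional to $2^k$, in accordance with Lemma \ref{L:incr}.

\begin{theorem}\label{T:example}
For every sufficiently large $J$ there exist a linear quadratic problem and horizons $\lN<M_1<\cdots<M_J\le e^{CJ}$ with the following properties. Inequality \eqref{E:RLI} holds for all states and all $N\ge\lN$ with $1-\oa=80/(J\ln J)$. Yet the periodic repetition of $M_1,\ldots,M_J$ produces an unbounded closed loop solution.
\end{theorem}
\begin{proof}
\textit{Construction.} Take the system of Lemma \ref{L:base} and put $\eps_0=5\sigma$ and $g_k=l^k-l^{k-1}\ge0$. For a moderate integer $L$ to be fixed below, let $\lN=2^{J+1}L+1$ and $M_k=\lN+2^{k+1}L$. Define the forms $\phi_0=\eta|p|^2/4$ and
\[
\phi_a=\begin{cases}
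\displaystyle\sum_{k:\,a\le2^{k+1}L}\frac{g_k}{4\eps_0\,2^{k+1}L},&1\le a<\lN,\\[3ex]
\dfrac{g_k}{2^{k-1}L},&2^kL\le a-\lN<3\cdot2^{k-1}L,\quad1\le k\le J,\\[2ex]
0,&\text{for all other }a\ge1.
\end{cases}
\]
To $\phi_1$ we add the nonnegative form $l^0-\phi_0-(l^J-l^0)/(4\eps_0)$. Finally, we add $\tau\eps_0^a|p|^2$ to $\phi_a$ for $1\le a\le M_J$, where $0\le\tau\le\eta/L$.

The new problem has the state $X(n)=(x(n),p(n-1),\ldots,p(n-M_J))$ and the stage cost $l(X(n),u(n))=\sum_a\phi_a(p(n-a))$. For $\tau>0$ it is linear quadratic in the sense of Section \ref{S:setup}. With $\Lambda_m=\sum_{a<m}\phi_a$, its cost on the horizon $N$ is $\sum_{n<N}\Lambda_{N-n}(p(n))$ plus a function of the stored past. By construction,
\begin{gather}
\phi_0\le\Lambda_m\le2l^J\quad(m\ge1),\qquad\phi_a\le l^0/L\quad(a\ge2),\label{E:small}\\
\phi_{N+a}\le16\eps_0\,\phi_a\quad(a\ge1,\ N\ge\lN).\label{E:past}
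\end{gather}
Along an optimal open loop solution, the remaining cost $\sum_{n\le i<N}\Lambda_{N-i}(p(i))$ is at most $2W_J(x(n))\le\gamma\phi_0(p(n))$. It therefore contracts by the factor $1-1/\gamma$ in each step, and we get
\begin{equation}\label{E:decay}
|p(n)|^2\le\gamma\,(1-1/\gamma)^n|x(0)|^2,\qquad0\le n<N.
\end{equation}

\textit{Relaxed Lyapunov inequality.} Let $N\ge\lN$ and extend the optimal solution by $u(N)=0$. Using its shift as a candidate at $X(1)$, we obtain
\[
V_N(X(1))-V_N(X(0))+l(X(0),u(0))\le\sum_{a\ge1}\phi_{N+a}(p(-a))+\sum_{n=0}^N\phi_{N-n}(p(n)).
\]
By \eqref{E:past}, the first sum is at most $16\eps_0\sum_{a\ge1}\phi_a(p(-a))$. By \eqref{E:small}, \eqref{E:decay} and $|p(N)|\le|p(N-1)|$, the second sum is at most
\[
e^{CJ}\big(1/L+(1-1/\gamma)^L\big)|x(0)|^2
\]
with $C$ independent of $L$, $N$ and $\tau$. This is bounded by $16\eps_0\phi_0(p(0))$ once $L$ exceeds a moderate number. Hence \eqref{E:RLI} holds with $\eps=16\eps_0=80\sigma$.

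\textit{Instability.} Let first $\tau=0$. The feedback for the horizon $M_k$ has the form $u=\widetilde K_kx$. We have $\Lambda_{M_k-n}=l^k$ for $n\le L$ and $\Lambda_{M_k-n}\le l^k$ for all later $n$. The optimal solution therefore satisfies $\sum_{n<L}l^k(p(n))\le W_k(x(0))$. With $x=x(0)$, strong convexity in $u$ gives
\[
W_k(x)+\eta|(\widetilde K_k-K_k)x|^2\le l^k(p(0))+W_k(x(1))\le W_k(x)+W_k(x(L)).
\]
By \eqref{E:decay} we conclude $\|\widetilde K_k-K_k\|\le\gamma e^{-L/(2\gamma)}$. Moreover, $\eta|K_kx|^2\le W_k(x)$ gives $\|K_k\|\le\gamma$.

Let $\Phi$ be the matrix product in Lemma \ref{L:base}, let $\widetilde\Phi$ be the same product with the gains $\widetilde K_k$, and let $n_x$ be their dimension. Both have norm at most $e^{CJ^2}$, and $\|\Phi-\widetilde\Phi\|\le e^{CJ^2-L/(2\gamma)}$. By Elsner's theorem \cite{E1985}, each eigenvalue of $\Phi$ has distance at most
\[
(\|\Phi\|+\|\widetilde\Phi\|)^{1-1/n_x}\|\Phi-\widetilde\Phi\|^{1/n_x}\le e^{CJ^2-L/(2\gamma n_x)}
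\]
from the spectrum of $\widetilde\Phi$. This distance is less than $1/|z_*|-1$ if $L$ is a sufficiently large constant multiple of $\gamma n_xJ^2$ or greater. We fix a moderate $L$ meeting both requirements. Then $\widetilde\Phi$ has an eigenvalue outside the closed unit disc. Since the gains depend continuously on $\tau$, this persists for small $\tau>0$.
\end{proof}

Combining the example with the guarantee of Section \ref{S:LQ} determines the margin.

\begin{theorem}\label{T:LQmargin}
There are constants $C_1,C_2>0$ such that for all sufficiently large $\uN$
\[
\frac{C_1}{\ln\uN\,\ln\ln\uN}\le\eps_{\rm LQ}(\uN)\le\frac{C_2}{\ln\uN\,\ln\ln\uN}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{T:main} and $d<\uN$. For the upper bound apply Theorem \ref{T:example} with $J=\lfloor(\ln\uN)/C\rfloor$.
\end{proof}

Note that in Theorem \ref{T:example} every horizon $N\ge\lN$ passes the a posteriori test of \cite{P2011} at every state. Hence the additional hypothesis of \cite[Theorem 7]{P2011} cannot be dropped for any fixed $\oa<1$, even for linear quadratic problems.

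\section{Conclusion}\label{S:conclusion}

For a band of horizons which all satisfy the relaxed Lyapunov inequality globally, we determined the order of the margin in $1-\oa$ under which the horizon may be changed freely. It is $1/\uN$ for nonlinear problems and $1/(\ln\uN\,\ln\ln\uN)$ for unconstrained linear quadratic problems.

Several questions remain open. The optimal constants are not known, and the dimension of our example grows with $\uN$, so plants of fixed dimension may have a larger margin. The condition of Theorem \ref{T:down} is only shown to be sufficient, and we do not know whether its dependence on the width can be removed. Finally, the proof of Theorem \ref{T:main} uses the linearity of the feedbacks, which leaves open the margin for linear systems with convex constraints.

\end{document}
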